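# AN INFINITELY DIFFERENTIABLE EXACT AUGMENTED LAGRANGIAN FOR NONDEGENERATE INEQUALITY AND SEMIDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact augmented Lagrangian of Di Pillo and Grippo is infinitely differentiable when the data are, but it covers only equality constraints. Its standard extensions to inequalities either lose second derivatives or acquire stationary points that are not Karush–Kuhn–Tucker (KKT) points. In this paper an extension with neither defect is constructed for equality, inequality and semidefinite constraints. Suppose that a level set of the quadratic penalty function is bounded and that the constraints are nondegenerate at its feasible points. Then, below any smaller level and for large penalty coefficients, stationary points, local minimum points and global minimum points correspond one to one to KKT points, local solutions and global solutions. Neither strict complementarity nor a second order condition is required. A family of quadratic programs shows that no $C^2$ formula in the usual primal-dual variables reproduces the KKT pairs and the optimal values. It also shows that no real analytic formula with bounded auxiliary variables gives the one-to-one correspondence.

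## 1. Introduction

The method of multipliers of Hestenes [1] and Powell [2] solves the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0$$

through a sequence of unconstrained problems. Fletcher [3] reduced the sequence to one problem, at the price of solving a linear system at each evaluation. Di Pillo and Grippo [4] avoided the linear system by minimizing

$$S(x,\lambda;c)=L(x,\lambda)+c\|g(x)\|^2+\|M(x)\nabla_xL(x,\lambda)\|^2$$

jointly in $x$ and $\lambda$, where $L$ is the Lagrangian. Under rank and second order assumptions, solutions give minimum points of $S$ for large $c$ [4, Theorems 1 and 5]. Under a rank assumption on a compact set, $S$ has no stationary points there other than those of $L$ [4, Proposition 3]. Moreover, $S$ is as smooth as $M$ and the first derivatives of the data.

For inequality constraints, the last two properties have been obtained separately.

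One line of work eliminates slack variables by minimization. It was started by Di Pillo and Grippo [5] and developed by Lucidi [6] and by Di Pillo and Lucidi [7]. It was carried to semidefinite programs by Fukuda and Lourenço [8], and to Hilbert spaces by Dolgopolik [9]. These functions have the correct stationary points. However, they contain a term of the type $\|(\lambda+2cg(x))_+\|^2$, and in general they are not twice differentiable. Dolgopolik [10] also builds on other augmented Lagrangians, with exactness understood in terms of minimum points.

The other line keeps squared slack variables and applies $S$ to the resulting equalities. Smoothness is preserved, but solutions are duplicated, and points with multipliers of the wrong sign become stationary. See [11] for a study of squared variables.

In this paper we construct a function $T$ which has both properties. For $C^\infty$ data it is $C^\infty$ on the whole space. It has as many variables as $S$, uses only first derivatives, and requires no linear system to be solved. Under linear independence of the active gradients, or its semidefinite analogue, we prove the following for large $c$.

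- On compact sets containing no infeasible stationary point of the constraint violation, the stationary points of $T$ correspond exactly to the KKT pairs (Propositions 1 and 3).
- On the same sets, local minimum points correspond in both directions, whether or not they are isolated (Theorems 1 and 2).
- Global minimum points correspond on compact sets that contain the solutions in their interior. They correspond on the whole space if a level set of the quadratic penalty function is bounded (Theorems 3 and 4).

To our knowledge, no such function of class $C^2$ was known, even for scalar inequalities. For equality constraints the construction includes $S$, and Theorems 1 and 5 of [4] are special cases. In that case a two-sided correspondence of local minimum points was proved, for a different function, by Xiao, Liu and Toh [12]. Theorems 5 and 6 below show, on a one-parameter family of problems, that the multiplier cannot remain the independent variable and that $C^\infty$ cannot be improved to real analytic.

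Several ingredients are borrowed. Transformed multipliers were used to gain differentiability by Mangasarian [13] for saddle point methods, and by Garcia and Zangwill [14] for the KKT equations. Smoothing parameters tied to a residual occur in smoothing Newton methods [15]. The multiplier residual comes from Glad and Polak [16] and from [8], and the multiplier dependent penalty weight from [6], [7].

The new step is the following. A smooth parametrization of the complementary pairs must have zero speed at the corner, and this creates false stationary points. We let the two branches of the parametrization overlap by an amount that vanishes exactly at the KKT pairs. The overlap removes the false stationary points and preserves exactness.

## 2. Problem formulation

Let $Y$ be the space of symmetric $q\times q$ matrices with a fixed block diagonal structure, equipped with the trace scalar product. Blocks of order one represent ordinary inequalities. We identify $R^l\times Y$ with $R^m$ and write its elements as $\lambda=(\lambda_1,\lambda_2)$. The scalar product is denoted by $[\cdot,\cdot]$.

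Scalar functions act on $Y$ through the eigenvalues. In particular, $y=y_+-y_-$ with $y_\pm\succeq0$ and $y_+y_-=0$. We put $y\circ y'=(yy'+y'y)/2$.

*Problem* P.

$$\text{minimize } f(x),\quad x\in R^n,\qquad\text{subject to } g_1(x)=0,\quad g_2(x)\preceq0 .$$

The functions $f$ and $g=(g_1,g_2):R^n\to R^m$ are at least $C^2$. We denote by $F$ the feasible set and by $J,J_2$ the Jacobians of $g,g_2$. We set

$$L(x,\lambda)=f(x)+[\lambda,g(x)],\qquad g^+(x)=(g_1(x),g_2(x)_+).$$

A *slack* is a vector $\sigma=(0,\sigma_2)$ with $\sigma_2\succeq0$. Every slack satisfies $\|g+\sigma\|\ge\|g^+\|$. A vector $\mu$ is *complementary* to $\sigma$ if $\mu_2\succeq0$ and $\mu_2\sigma_2=0$. Thus $(x,\lambda)$ is a KKT pair if $x\in F$, $\nabla_xL(x,\lambda)=0$, and $\lambda$ is complementary to $-g(x)$. *Strict complementarity* means $\lambda_2-g_2(x)\succ0$.

Let $M(x):R^n\to R^m$ and $N(x):Y\to R^m$ be linear maps which are at least $C^1$ in $x$. Define $r$ and the square matrix $A(x)$ by

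$$r(x,\lambda)=M(x)\nabla_xL(x,\lambda)+N(x)\bigl(g_2(x)\circ\lambda_2\bigr)=A(x)\lambda+M(x)\nabla f(x).$$

We call $x$ *regular* in either of two cases:

- $x\in F$ and $A(x)$ is nonsingular;
- $x\notin F$ and $J(x)^Tg^+(x)\ne0$.

For the standard choice of $M$ and $N$ in §5, the first condition is the usual nondegeneracy of the constraints.

Fix $\beta\in\{0,1\}$ and let $c\ge1$. Put

$$Q(x,\lambda,\sigma)=f(x)+[\lambda,u]+\bigl(c+\beta\sqrt c\,\|\lambda\|^2\bigr)\|u\|^2+\|r(x,\lambda)\|^2,\qquad u=g(x)+\sigma. \tag{1}$$

Let $\psi(t)=te^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. This function is $C^\infty$, convex and unbounded, and $0<\psi'(t)<1$ for $t>0$. For $z=(z_1,z_2)\in R^m$ and a scalar $\varepsilon$, define

$$\begin{gathered}a^\varepsilon=\psi(\varepsilon I+z_2),\qquad b^\varepsilon=\psi(\varepsilon I-z_2),\\ \lambda^\varepsilon=\bigl(z_1,\ a^\varepsilon-b^\varepsilon-2cg_2(x)\bigr),\qquad \sigma^\varepsilon=\Bigl(0,\frac{b^\varepsilon}{2c}\Bigr),\qquad u^\varepsilon=g(x)+\sigma^\varepsilon .\end{gathered} \tag{2}$$

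Here the superscript is an index. The new augmented Lagrangian is

$$T(x,z;c)=Q(x,\lambda^\varepsilon,\sigma^\varepsilon),\qquad \varepsilon=\frac{\rho^2}{c^2(1+\rho^2)},\qquad \rho^2=\|u^0\|^2+\|\nabla_xL(x,\lambda^0)\|^2 . \tag{3}$$

The multiplier represented by $(x,z)$ is $\lambda^0=\lambda^0(x,z)$. For matrix blocks, one spectral decomposition of $z_2$ suffices to evaluate $T$.

We usually omit the argument $c$. Constants denoted by $C$, or implied by $O(\cdot)$, may depend on the data and on the compact sets considered. Unless $c$ is said to be fixed, they do not depend on $c$.

## 3. Preliminary results

We first record some identities. If $\mu$ is complementary to $\sigma$, then $g_2\circ\mu_2=(g_2+\sigma_2)\circ\mu_2$. Hence, for $x$ in a compact set,

$$\|r(x,\mu)-M\nabla_xL(x,\mu)\|=\|A\mu-MJ^T\mu\|\le C\|g(x)+\sigma\|\,\|\mu\|. \tag{4}$$

This has three consequences.

First, $r$ vanishes at KKT pairs. Where $A$ is nonsingular, put $\ell=-A^{-1}M\nabla f$, so that $r(x,\lambda)=A(x)(\lambda-\ell(x))$. A regular KKT point $x$ then has the unique multiplier $\ell(x)$.

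Second, at a regular feasible point no nonzero $\mu$ complementary to $-g(x)$ satisfies $J^T\mu=0$. Under this constraint qualification, a local minimum point of any $C^1$ function on $F$ admits a KKT multiplier [17, Theorems 6.12 and 6.14].

Third, the regular points form an open set. Near an infeasible regular point this follows by continuity. Near a feasible one, take $\mu=g^+$ and $\sigma=(0,(g_2)_-)$ in (4). This gives $\|MJ^Tg^+\|\ge\|Ag^+\|-C\|g^+\|^2$, which is positive for small $g^+\neq0$.

The matrices $a^0,b^0$ are positive semidefinite and have zero product. They are therefore the positive and negative parts of $\lambda^0_2+2cg_2$. It follows that $\sigma^0$ minimizes $[\lambda^0,g+\sigma]+c\|g+\sigma\|^2$ over all slacks, and that

$$u^0=\hat u(x,\lambda^0),\qquad \hat u(x,\lambda)=\Bigl(g_1,\ g_2+\bigl(g_2+\tfrac1{2c}\lambda_2\bigr)_-\Bigr). \tag{5}$$

The map $\hat u$ is Lipschitz in $\lambda$ with constant $1/(2c)$, and $\hat u(x,0)=g^+(x)$. It vanishes exactly when $x\in F$ and $\lambda$ is complementary to $-g(x)$.

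With $\mu=\lambda+2cu$, the partial gradients of $Q$ are

$$\begin{aligned}Q_x&=\nabla_xL(x,\mu)+2\beta\sqrt c\,\|\lambda\|^2J^Tu+2(\partial r/\partial x)^Tr,\\ Q_\lambda&=u+2\beta\sqrt c\,\|u\|^2\lambda+2A^Tr,\\ Q_{\sigma_2}&=\mu_2+2\beta\sqrt c\,\|\lambda\|^2u_2 .\end{aligned} \tag{6}$$

At $(x,\lambda^\varepsilon,\sigma^\varepsilon)$ we have $\mu_2=a^\varepsilon$.

Let $G(x,z,\varepsilon)=Q(x,\lambda^\varepsilon,\sigma^\varepsilon)$, with $\varepsilon$ regarded as an independent variable. The $\varepsilon$-derivatives of $a^\varepsilon$ and $b^\varepsilon$ have norm at most $\sqrt q$. Thus, for all $x,z$ and $\varepsilon\ge0$,

$$\|\lambda^\varepsilon-\lambda^0\|+c\|\sigma^\varepsilon-\sigma^0\|\le C\varepsilon. \tag{7}$$

If $(x,\lambda^0)$ ranges over a compact set and $0\le\varepsilon\le1$, then $\lambda^\varepsilon$ and $u^\varepsilon$ are bounded, by (5) and (7). In that case (6) gives $Q_\lambda=O(\sqrt c)$ and $Q_{\sigma_2}=O(c)$. Hence the partial derivative $G_\varepsilon$ satisfies

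$$|G_\varepsilon|\le C\sqrt c. \tag{8}$$

Finally, we use the following facts on matrix functions. The map $y\mapsto\psi(y)$ is $C^\infty$ on $Y$. Indeed, on a bounded set one may cut off $\psi$ and write $\psi(y)$ as a Fourier integral of $e^{i\omega y}$, whose $k$th derivative in $y$ is $O(|\omega|^k)$. In an orthonormal eigenbasis of $y$, with eigenvalues $\zeta_i$, the derivative of $\psi(y)$ multiplies the $(i,j)$ entry of the increment by the divided difference

$$\int_0^1\psi'\bigl(\theta\zeta_i+(1-\theta)\zeta_j\bigr)\,d\theta; \tag{9}$$

see [18, §V.3].

**PROPOSITION 1.** *For every $c\ge1$ the following hold.*

(a) *If $f,g$ are $C^{k+1}$ and $M,N$ are $C^k$, where $1\le k\le\infty$, then $T$ is $C^k$ on $R^n\times R^m$.*

(b) *The map $(x,z)\mapsto(x,\lambda^0)$ is a homeomorphism of $R^n\times R^m$.*

(c) *$(x,\lambda^0)$ is a KKT pair if and only if $\rho=0$. In that case $T(x,z)=f(x)$ and $\nabla T(x,z)=0$.*

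*Proof.* Part (a) follows from (1)–(3). The function $\varphi(t)=\psi(t)-\psi(-t)$ is an increasing homeomorphism of $R$. The inverse in (b) is given by $z_1=\lambda_1$ and $z_2=\varphi^{-1}(\lambda_2+2cg_2(x))$.

The equivalence in (c) follows from (5). If $\rho=0$, then $\varepsilon$, $\nabla\varepsilon$, $u^0$ and $r$ all vanish. Hence $T=f(x)$, and (6) gives $Q_x=0$, $Q_\lambda=0$ and $Q_{\sigma_2}=a^0$. The differential of $T$ is therefore that of $z'\mapsto[a^0(z),b^0(z')]/(2c)$ at $z'=z$. This function is nonnegative and vanishes at $z$, so its differential is zero. □

The next estimate is of the type used for the once differentiable functions in [7], [9].

**PROPOSITION 2.** *Let $X$ be a compact set of regular points and let $\Lambda\subset R^m$ be compact. For all large $c$, and all $(x,z)$ with $(x,\lambda^0)\in X\times\Lambda$,*

$$c\|u^0\|+\rho\le C\eta,\qquad\text{where }\ \eta=\|Q_x(x,\lambda^0,\sigma^0)\|+\|Q_\lambda(x,\lambda^0,\sigma^0)\| .$$

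*Proof.* Write $u=u^0$, $\lambda=\lambda^0$ and $\mu=\lambda+2cu$. Then $\mu$ is complementary to $\sigma^0$, and $u=g^+(x)+O(1/c)$.

By compactness, there is $\delta_0>0$ such that $A^{-1}$ exists and is bounded on $\{x\in X:\|g^+\|\le\delta_0\}$. On this set, the second and then the first line of (6) give

$$\|r(x,\lambda)\|+\|\nabla_xL(x,\mu)\|\le C(\eta+\sqrt c\,\|u\|). \tag{10}$$

We have $2cAu=r(x,\mu)-r(x,\lambda)$ and $\|\mu\|\le C+2c\|u\|$. Hence (4) and (10) yield

$$c\|u\|\le C_1\bigl(\eta+\sqrt c\,\|u\|+c\|u\|^2\bigr).$$

Fix $\delta\in(0,\delta_0]$ with $C_1\delta\le1/8$. If $\|g^+\|\le\delta$ and $c$ is large, then $\|u\|\le2\delta$ and $C_1/\sqrt c\le1/4$. Thus $c\|u\|\le2C_1\eta$. Since $\nabla_xL(x,\lambda)=\nabla_xL(x,\mu)-2cJ^Tu$, (10) now gives $\rho\le C\eta$.

On the compact set $\{x\in X:\|g^+\|\ge\delta\}$, regularity gives $\|J^Tg^+\|\ge\alpha>0$. There $Q_x=2cJ^Tg^++O(\sqrt c)$. Hence $\eta\ge\alpha c$ for large $c$, while $c\|u\|+\rho\le Cc$. □

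**PROPOSITION 3.** *Let $X$ and $\Lambda$ be as in Proposition 2. There exists $c^*$ such that, for $c\ge c^*$, if $(x,z)$ is a stationary point of $T$ with $(x,\lambda^0)\in X\times\Lambda$, then $(x,\lambda^0)$ is a KKT pair. The number $c^*$ depends on $f$ only through bounds for $\nabla f$ and $\nabla^2f$ on $X$.*

*Proof.* Suppose that $\rho>0$. Then $0<\varepsilon\le\min\{1,\rho\}/c^2$. Put $E=c\|u^0\|+\rho>0$.

For a fixed scalar $s$, let $D_s^+$ and $-D_s^-$ be the derivatives of $a^s$ and $b^s$ with respect to $z_2$. Work in an eigenbasis of $z_2$ compatible with the blocks, with eigenvalues $\zeta_i$. By (9), the self-adjoint operator $D_s^\pm$ multiplies the $(i,j)$ entry by

$$\int_0^1\psi'\bigl(s\pm(\theta\zeta_i+(1-\theta)\zeta_j)\bigr)\,d\theta .$$

These numbers are nonnegative and nondecreasing in $s$. Since $\varepsilon>0$, we have $\psi'(\varepsilon+t)+\psi'(\varepsilon-t)>0$ for every $t$. Therefore $D=D_\varepsilon^++D_\varepsilon^-$ is invertible, and in operator norm

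$$\|D^{-1}D_0^+\|\le1,\qquad\|D^{-1}D_0^-\|\le1,\qquad\|D^{-1}D_\varepsilon^-\|\le1 . \tag{11}$$

No bound on $D^{-1}$ itself will be needed.

The matrix $a^\varepsilon$ is diagonal, with entries $\psi(\varepsilon+\zeta_i)$. The operator $D_\varepsilon^-$ annihilates the $i$th of these entries unless $\zeta_i<\varepsilon$, and in that case the entry is at most $2\varepsilon$. Hence

$$\|D^{-1}D_\varepsilon^-a^\varepsilon\|\le2\sqrt q\,\varepsilon . \tag{12}$$

Regard $\rho^2$ as a function of the independent variables $x,z_1,a^0,b^0$. By (2), its gradient is $O(c\rho)$ with respect to $x$, and $O(\rho)$ with respect to the other three variables. In particular, $\nabla_{z_2}\varepsilon=D_0^+v-D_0^-v'$ with $v,v'=O(\rho/c^2)$. Using (11), we obtain

$$\nabla_x\varepsilon=O(\rho/c),\qquad\nabla_{z_1}\varepsilon=O(\rho/c^2),\qquad D^{-1}\nabla_{z_2}\varepsilon=O(\rho/c^2). \tag{13}$$

With the gradients of $Q$ evaluated at $(x,\lambda^\varepsilon,\sigma^\varepsilon)$, the stationarity equations read

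$$\begin{aligned}0&=\nabla_{z_1}T=Q_{\lambda_1}+G_\varepsilon\nabla_{z_1}\varepsilon,\\ 0&=D^{-1}\nabla_{z_2}T=Q_{\lambda_2}-\tfrac1{2c}D^{-1}D_\varepsilon^-Q_{\sigma_2}+G_\varepsilon D^{-1}\nabla_{z_2}\varepsilon,\\ 0&=\nabla_xT=Q_x-2cJ_2^TQ_{\lambda_2}+G_\varepsilon\nabla_x\varepsilon .\end{aligned}$$

By (6), $Q_{\sigma_2}=a^\varepsilon+O(\sqrt c\,\|u^\varepsilon\|)$. The first two equations, with (7), (8) and (11)–(13), give

$$Q_\lambda=O\Bigl(\frac\varepsilon c+\frac{\|u^\varepsilon\|}{\sqrt c}+\frac\rho{c^{3/2}}\Bigr)=O(E/c^{3/2}).$$

The third equation then gives $Q_x=O(E/\sqrt c)$.

By (6) and (7), replacing $(\lambda^\varepsilon,\sigma^\varepsilon)$ with $(\lambda^0,\sigma^0)$ changes $Q_x$ and $Q_\lambda$ by $O(\sqrt c\,\varepsilon)=O(E/c^{3/2})$. Proposition 2 therefore yields $E\le CE/\sqrt c$, which is impossible for large $c$. Hence $\rho=0$.

In this proof and the preceding one, $f$ entered only through the stated bounds. □

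## 4. Local optimality results

A comparison with proximal points of Problem P takes the place of the Hessian argument of [4].

**LEMMA 1.** *Let $X$ be a compact set of regular points. There exist $c^*$ and $C$ with the following property. For each KKT pair $(\bar x,\bar\lambda)$ with $\bar x\in X$, there are an open neighborhood $U$ of $\bar x$ and a map $p:U\to F$, both independent of $c$, with $p(x)\to\bar x$ as $x\to\bar x$. For $c\ge c^*$, $x\in U$, $p=p(x)$ and every $z$,*

$$T(x,z)\ge f(p)+\tfrac12\|x-p\|^2+\tfrac12\|r(x,\lambda^\varepsilon)\|^2, \tag{14}$$

$$\|\lambda^0-\bar\lambda\|\le C\bigl(\|x-\bar x\|+\|r(x,\lambda^\varepsilon)\|\bigr). \tag{15}$$

*If moreover $x\in F$, and $z'$ is determined by $\lambda^0(p,z')=\ell(p)$, then*

$$T(p,z')\le f(x)-\tfrac12\|x-p\|^2 . \tag{16}$$

*Proof.* Choose $\delta>0$ so that $A$ is nonsingular on the closed $\delta$-neighborhood $X'$ of $X\cap F$. Put $K=1+\max_{X'}\|\ell\|$. Choose $\kappa\ge1$ so that $\|\nabla_x^2L(x,\mu)\|\le\kappa/2$ for $x\in X'$ and $\|\mu\|\le K$.

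Let $B$ be the closed ball of radius $\delta$ about $\bar x$. Let $p$ be any minimum point of $f(y)+\kappa\|x-y\|^2$ over $y\in F\cap B$, and put $h=x-p$. We have

$$f(p)\ge L(p,\bar\lambda)\ge f(\bar x)-\tfrac\kappa4\|p-\bar x\|^2 .$$

Comparing $p$ with the candidate $\bar x$ therefore gives

$$\|h\|^2\le\|x-\bar x\|^2+\tfrac14\|p-\bar x\|^2\le\tfrac32\|x-\bar x\|^2+\tfrac12\|h\|^2 .$$

Thus $\|h\|\le\sqrt3\,\|x-\bar x\|$, and $p$ is interior to $B$ when $x$ lies in a small neighborhood $U\subset B$ of $\bar x$.

By the multiplier rule, there is a vector $\mu$ complementary to $-g(p)$ with $\nabla_xL(p,\mu)=2\kappa h$. By (4), $A(p)(\mu-\ell(p))=2\kappa M(p)h$. Since $\ell$ is $C^1$,

$$\|\mu-\ell(p)\|+\|\mu-\ell(x)\|\le C\|h\| . \tag{17}$$

After shrinking $U$, we have $\|\mu\|\le K$.

To prove (14), take any $\lambda$ and any slack $\sigma$, and put $u=g(x)+\sigma$. Since $[\mu,\sigma]\ge0$ and $L(p,\mu)=f(p)$,

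$$f(x)+[\mu,u]\ge L(x,\mu)\ge f(p)+2\kappa\|h\|^2-\tfrac\kappa4\|h\|^2\ge f(p)+\|h\|^2 .$$

By (17), $\|\lambda-\mu\|\le C(\|r\|+\|h\|)$, where $r=r(x,\lambda)$. Consequently

$$Q(x,\lambda,\sigma)\ge f(p)+\|h\|^2+\|r\|^2-C(\|r\|+\|h\|)\|u\|+c\|u\|^2 .$$

For $c\ge C^2$ the right side is at least $f(p)+\frac12\|h\|^2+\frac12\|r\|^2$. Taking $(\lambda,\sigma)=(\lambda^\varepsilon,\sigma^\varepsilon)$ gives (14).

To prove (15), note that (5) implies $\rho\le C(\|x-\bar x\|+\|\lambda^0-\bar\lambda\|)$ for $x\in B$ and all $z$. By (7),

$$\|\lambda^0-\lambda^\varepsilon\|\le Cc^{-2}\bigl(\|x-\bar x\|+\|\lambda^0-\bar\lambda\|\bigr).$$

Also $\lambda^\varepsilon-\bar\lambda=A(x)^{-1}r(x,\lambda^\varepsilon)+\ell(x)-\ell(\bar x)$. These two relations give (15) for large $c$.

To prove (16), evaluate all quantities at $(p,z')$. Since $\hat u(p,\mu)=0$, (5) and (17) give $\|u^0\|\le C\|h\|/c$ and $\rho\le C\|h\|$. Moreover, $r(p,\lambda^0)=0$. Since $-g(p)$ is a slack, the minimizing property of $\sigma^0$ gives $[\lambda^0,u^0]+c\|u^0\|^2\le0$. By (8), for large $c$,

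$$T(p,z')\le G(p,z',0)+C\sqrt c\,\varepsilon\le f(p)+Cc^{-3/2}\|h\|^2\le f(p)+\tfrac12\|h\|^2 .$$

For feasible $x$, the definition of $p$ gives $f(p)+\|h\|^2\le f(x)$, and (16) follows. None of the constants depends on the choice of $\bar x$ in $X$. □

We say that *quadratic growth* holds at $\bar x$ if $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|^2$ for some $\alpha>0$ and all feasible $x$ near $\bar x$. It is implied by the usual second order sufficient conditions.

**THEOREM 1.** *Let $X$ be a compact set of regular points. There exists $c^*$ such that the following holds for $c\ge c^*$. Let $\bar x\in X$ be a local solution of Problem* P, *let $\bar\lambda$ be its multiplier, and let $\bar z$ be determined by $\lambda^0(\bar x,\bar z)=\bar\lambda$. Then:*

(a) *$(\bar x,\bar z)$ is a local minimum point of $T$, and it is strict if $\bar x$ is strict;*

(b) *if quadratic growth holds at $\bar x$, then for some $\alpha'>0$, all $x$ near $\bar x$ and all $z$,*

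$$T(x,z)\ge f(\bar x)+\alpha'\bigl(\|x-\bar x\|^2+\|\lambda^0-\bar\lambda\|^2\bigr);$$

(c) *if $T$ is $C^2$, and quadratic growth and strict complementarity hold, then $\nabla^2T(\bar x,\bar z)$ is positive definite.*

*Proof.* For $x$ near $\bar x$ we have $f(p)\ge f(\bar x)=T(\bar x,\bar z)$, so (14) gives local minimality. Suppose that $\bar x$ is strict and that $T(x,z)=f(\bar x)$. Then (14) forces $x=p=\bar x$ and $r(x,\lambda^\varepsilon)=0$. By (15), $z=\bar z$. This proves (a).

For (b), insert $f(p)\ge f(\bar x)+\alpha\|p-\bar x\|^2$ in (14) and use (15).

Under strict complementarity, $\varphi(\bar z_2)=\bar\lambda_2+2cg_2(\bar x)$ is nonsingular, and so is $\bar z_2$. All divided differences of $\varphi$ at the eigenvalues of $\bar z_2$ are then positive. Hence $(x,z)\mapsto(x,\lambda^0)$ is a local diffeomorphism, and (c) follows from (b). □

The implications (a) and (c) can be reversed.

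**THEOREM 2.** *Let $X$ be a compact set of regular points and let $\Lambda\subset R^m$ be compact. There exists $c^*$ such that the following holds for $c\ge c^*$. Let $(\bar x,\bar z)$ be a local minimum point of $T$ with $\bar x\in X$ and $\bar\lambda=\lambda^0(\bar x,\bar z)\in\Lambda$. Then:*

(a) *$\bar x$ is a local solution of Problem* P *with multiplier $\bar\lambda$, and it is strict if $(\bar x,\bar z)$ is strict;*

(b) *if $T$ is $C^2$ and $\nabla^2T(\bar x,\bar z)$ is positive definite, then quadratic growth and strict complementarity hold.*

*Proof.* Fix $c$ above the thresholds of Proposition 3 and Lemma 1. Then $(\bar x,\bar\lambda)$ is a KKT pair. As the feasible point $x$ tends to $\bar x$, the point $(p,z')$ in (16) tends to $(\bar x,\bar z)$, by Proposition 1(b). Thus, for feasible $x$ near $\bar x$,

$$f(x)\ge T(p,z')+\tfrac12\|x-p\|^2\ge f(\bar x)+\tfrac12\|x-p\|^2 .$$

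In the strict case, $f(x)=f(\bar x)$ forces $p=\bar x$ and $x=p$. This proves (a).

In (b) we have $T(p,z')\ge f(\bar x)+\alpha\|p-\bar x\|^2$ for some $\alpha>0$, so the same inequality gives quadratic growth.

If strict complementarity failed, $\bar z_2$ would have a unit null vector $e$ supported in one block. Move $z_2$ to $\bar z_2+\theta ee^T$, with $\theta>0$. Then $a^0$ changes by $\psi(\theta)ee^T$ and $b^0$ does not change. By (3) and (7), $\lambda^\varepsilon$, $\sigma^\varepsilon$ and $T$ change by $O(\psi(\theta))=o(\theta^2)$. This contradicts positive definiteness. □

## 5. Choice of $M(x)$ and $N(x)$

(a) The standard choice, following [16] and [8], is

$$M(x)=J(x),\qquad N(x)y=(0,\ g_2(x)\circ y).$$

Then $A$ is symmetric and $[\lambda,A\lambda]=\|J^T\lambda\|^2+\|g_2\circ\lambda_2\|^2$. If $g_2\preceq0$, diagonalizing $g_2$ shows that $g_2\circ\lambda_2=0$ is equivalent to $g_2\lambda_2=0$. A feasible point is therefore regular exactly when

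$$J(x)^T\lambda=0,\quad g_2(x)\lambda_2=0\quad\Longrightarrow\quad\lambda=0 .$$

For scalar constraints this is linear independence of the active gradients. For semidefinite constraints it is the nondegeneracy condition of [8]. With this choice, $T$ is $C^k$ whenever $f$ and $g$ are $C^{k+1}$.

(b) If there are only equality constraints and $\beta=0$, then $z=\lambda$ and $T=S$. Every point at which $MJ^T$ is nonsingular is regular.

(c) In [4, Theorems 1 and 5], $M$ may have more than $m$ rows, with $MJ^T$ of rank $m$ at the solution. Put $\tilde M=\theta(MJ^T)^TM$. For small $\theta>0$, the function $S$ formed with $M$ dominates the one formed with $\tilde M$ when $x$ lies in a given compact set. The two functions agree at KKT pairs. Hence Theorem 1 above and Theorem 3 below cover this case as well.

## 6. Global optimality results

We begin with compact sets. Regularity is needed only at the solutions, and these need not be isolated.

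**THEOREM 3.** *Let $X\subset R^n$ be compact. Assume that the set $X^*$ of minimum points of $f$ on $F\cap X$ is nonempty, lies in the interior of $X$, and consists of regular points. Let $\Lambda$ be a compact set containing $\ell(X^*)$. For all large $c$, the minimum points of $T$ on $\{(x,z):x\in X,\ \lambda^0\in\Lambda\}$ are exactly the points with $x\in X^*$ and $\lambda^0=\ell(x)$.*

*Proof.* Let $f^*$ be the minimum value of $f$ on $F\cap X$. The points described correspond to KKT pairs, so $T=f^*$ there.

Apply Lemma 1 to the compact set $X^*$. Shrink each neighborhood so that $p(x)\in X$, and let $U^*$ be the union of the neighborhoods. By (14), $T(x,z)\ge f^*$ for $x\in U^*$. Equality requires $x=p\in X^*$ and $r(x,\lambda^\varepsilon)=0$. Then (15), applied with $\bar x=x$, gives $\lambda^0=\ell(x)$.

The set $X\setminus U^*$ is compact, and $f>f^*$ at its feasible points. Hence $f+c_1\|g^+\|^2\ge f^*+\alpha$ on this set, for some $c_1,\alpha>0$. By (1) and (7),

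$$T\ge f+\tfrac c2\|u^\varepsilon\|^2-\tfrac1{2c}\|\lambda^\varepsilon\|^2\ge f+\tfrac c2\|g^+\|^2-C/c .$$

Thus $T>f^*$ for $x\in X\setminus U^*$ when $c$ is large. □

With $\beta=1$, no restriction on $x$ or $z$ has to be imposed.

**THEOREM 4.** *Let $\beta=1$ and $\gamma\in R$, and assume that:*

(i) *the set $X_1=\{x:f(x)+c_1\|g^+(x)\|^2\le\gamma'\}$ is bounded for some $c_1\ge0$ and $\gamma'>\gamma$;*

(ii) *the set $F_\gamma=\{x\in F:f(x)\le\gamma\}$ is nonempty and consists of regular points.*

*Then, for all large $c$, the set $\Omega=\{(x,z)\in R^n\times R^m:T(x,z)\le\gamma\}$ is nonempty and compact, and $\min T=\min_Ff$. The projection $(x,z)\mapsto x$ maps bijectively:*

(a) *the stationary points of $T$ in $\Omega$ onto the KKT points in $F_\gamma$;*

(b) *the local minimum points of $T$ in $\Omega$ onto the local solutions in $F_\gamma$;*

(c) *the global minimum points of $T$ onto the global solutions.*

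*At all these points $T(x,z)=f(x)$, and $\lambda^0$ is the multiplier of $x$.*

*Proof.* Since $-s+\sqrt c\,s^2\ge-1/(4\sqrt c)$ for every real $s$, we have everywhere

$$T(x,z)\ge f(x)+c\|g^+(x)\|^2+\|r(x,\lambda^\varepsilon)\|^2-\frac1{4\sqrt c}. \tag{18}$$

The set $F_\gamma$ is compact. Let $X$ be a compact neighborhood of it which consists of regular points and on which $A$ is nonsingular.

For large $c$, (18) shows that $(x,z)\in\Omega$ implies $x\in X_1$. It also shows that every accumulation point of such $x$, as $c\to\infty$, belongs to $F_\gamma$. Hence $(x,z)\in\Omega$ implies $x\in X$ for large $c$.

Now (18) bounds $r(x,\lambda^\varepsilon)$ on $\Omega$, and therefore bounds $\lambda^\varepsilon$. By (7), $\lambda^0$ lies in a compact set $\Lambda$ independent of $c$. Proposition 1(b) shows that $\Omega$ is compact.

Part (a) follows from Propositions 1 and 3 and the uniqueness of the multiplier. Part (b) follows from Theorems 1 and 2.

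Problem P has a global solution in $F_\gamma$, and this is a KKT point. So $\Omega$ is nonempty, and $T$ attains a minimum not larger than $\min_Ff$. By (a), every minimum point of $T$ has $x\in F$ and $T=f(x)$. This proves the equality of the minima and (c). □

## 7. Examples and limits of smoothness

In this section $M$ and $N$ are chosen as in §5(a).

*Example* 1. Minimize $\frac12\sum_{i=1}^n(x_i-1)^2$ subject to $-x_i\le0$, $i=1,\dots,n$.

With squared slacks $x_i=s_i^2$, the Lagrangian has $3^n$ stationary points, given by $s_i\in\{0,\pm1\}$. Each is stationary for $S$, for every $c$ [4, Proposition 1], and has value at most $n/2$. Of these, $3^n-2^n$ do not give the KKT point. In contrast, let $\beta=1$ and $\gamma\ge n/2$. By Theorem 4, the $C^\infty$ function $T$ has exactly one stationary point in $\{T\le\gamma\}$ when $c$ is large.

The overlap $\varepsilon$ cannot be omitted. For $n=1$, the function $G(x,z,0)$ has zero $z$-derivative on the line $z=0$. Its restriction to this line is a coercive polynomial, equal to $3/2$ at $x=0$. For every $c$ it therefore has a stationary point with $z=0$ and value at most $3/2$. The KKT pair, however, has $\varphi(z)=-2c$.

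*Example* 2. For $|t|<1$, minimize $\frac12(x-t)^2$ subject to $-x\le0$.

The only KKT pair is $(t_+,t_-)$, and the optimal value is $v(t)=\frac12(t_-)^2$. All points are regular, and the threshold in Proposition 3 is uniform in $t$. Fix a large $c$. Then $T$ is $C^\infty$ jointly in $(x,z,t)$, and for each $t$ it has exactly one stationary point in $\{|x|<2,\ |\lambda^0|<2\}$. This point depends continuously on $t$ and satisfies $x=t_+$ and $T=v(t)$.

Now consider any formula that is $C^2$, or real analytic, in its variables and in finitely many values and derivatives of the data. Applied to this family with fixed parameters, it produces a function $\Phi(w,t)$ of the same class. Here $w\in R^k$ consists of $x$ and any number of auxiliary variables. The next two theorems restrict all such functions.

**THEOREM 5.** *There is no $C^2$ function $\Phi$ on an open subset of $R^k\times R$ which admits a Lipschitz curve $w(t)$, defined near $t=0$, with*

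$$\nabla_w\Phi(w(t),t)=0,\qquad\Phi(w(t),t)=v(t).$$

*Proof.* Differentiation of the second identity gives $\Phi_t(w(t),t)=\min\{t,0\}$ almost everywhere, and hence everywhere by continuity. Thus

$$\nabla\Phi(w(t),t)=(0,\min\{t,0\}).$$

Let $e_+$ and $e_-$ be limits of $\bigl((w(t)-w(0))/t,\ 1\bigr)$ along sequences $t\downarrow0$ and $t\uparrow0$, respectively. Let $H=\nabla^2\Phi(w(0),0)$. Taking difference quotients, we get $He_+=0$ and $He_-=(0,1)$. Then $[e_+,He_-]=1$ and $[He_+,e_-]=0$, which contradicts the symmetry of $H$. □

The curves $w(t)=t_+$ and $w(t)=(t_+,t_-)$ are Lipschitz. Hence no $C^2$ formula in $x$ alone, or in $(x,\lambda)$, is stationary at the solutions of Example 2 with the correct values. A change of variable such as (2) is unavoidable.

For the analytic case we use two published results.

- An analytic function on a compact semianalytic set is affine on each simplex of a suitable finite triangulation of that set [19, Chapter 4].
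- The link of every point of a real analytic set has even Euler characteristic (Sullivan [20]).

**THEOREM 6.** *Let $\Phi$ be real analytic on an open set $O\subset R^k\times R$. Let $\Sigma=\{(w,t)\in O:\nabla_w\Phi(w,t)=0\}$, and let $\Sigma_t$ be its section at $t$. Assume that, for some $\tau>0$, the set $\Sigma\cap\{|t|\le\tau\}$ is compact and $x=t_+$ on it. Then, for all small $t>0$:*

(a) *$\Sigma_t$ has even Euler characteristic, and so it is not a single point;*

(b) *$\Phi(\cdot,t)$ is not a coercive function on $R^k$ all of whose stationary points are global minimum points.*

*Proof.* The set $V=\Sigma\cap\{x=t\}$ is real analytic. On the compact set $W=V\cap\{|t|\le\tau\}$ we have $t=t_+\ge0$. Its section $W_t$ equals $\Sigma_t$ for $0\le t\le\tau$.

Triangulate $W$ so that $t$ is affine on each simplex. A simplex lies in $W_0$ exactly when all its vertices do. Call a simplex *mixed* if some, but not all, of its vertices lie in $W_0$.

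For a simplex $\Delta\subset W_0$, let $\nu(\Delta)$ be the number of simplices that properly contain it. The link of a relative interior point of $\Delta$ is the join of the sphere $\partial\Delta$ (empty if $\Delta$ is a vertex) with the simplicial link of $\Delta$. Its Euler characteristic is therefore congruent to $\nu(\Delta)$ modulo 2. Since $W$ coincides with $V$ near $W_0$, Sullivan's theorem shows that $\nu(\Delta)$ is even.

Consider the sum of $\nu(\Delta)$ over all $\Delta\subset W_0$. A simplex of $W_0$ with $j$ vertices is counted $2^j-2$ times. A mixed simplex with $j$ vertices in $W_0$ is counted $2^j-1$ times. Since the sum is even, the number of mixed simplices is even.

Let $t\in(0,\tau)$ be smaller than every positive vertex value. Then $W_t$ is a cell complex with exactly one open cell in each mixed simplex, and no other cells. This proves (a).

Suppose that $\Phi(\cdot,t)$ had the properties in (b). The gradient flow would give a deformation retraction of $R^k$ onto $\{\Phi(\cdot,t)\le\min\Phi(\cdot,t)+\delta\}$, for any $\delta>0$. A triangulation of $\Phi(\cdot,t)$ on one such set shows that, for small $\delta$, this set deformation retracts onto $\Sigma_t$. Then $\Sigma_t$ would have Euler characteristic one, contrary to (a). □

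## 8. Concluding remarks

For nondegenerate constraints, the loss of second derivatives in the inequality versions of $S$ comes from keeping the multiplier as an independent variable. The function (3) gives this up. It retains both the smoothness of $S$ and the correspondence of stationary points and minimum points. By Theorem 6, no polynomial or real analytic formula gives the same correspondence uniformly on Example 2.

There is a price. By Theorem 2(b), the Hessian of $T$ is singular at solutions where strict complementarity fails. Some singularity is unavoidable for any $C^2$ formula without false stationary points. In Example 2, a nonsingular Hessian at $t=0$ would make $t_+$ differentiable, by the implicit function theorem.

The gradient of $T$ may also be very small where $z_2$ is nearly singular. No claim is made here about the numerical performance of $T$, which remains to be studied together with the automatic selection of $c$.
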